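# Simulated Solutions to the Bellman Equation in Semialgebraic Models: Existence, Convergence, and a Critical Discount Factor

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study discounted dynamic programs with i.i.d. shocks whose technology is semialgebraic and may be discontinuous. The return is a sum of increasing, bounded-above functions of semialgebraic quantities, and the best one-period return is bounded below. We show that the Bellman equation has a unique bounded Borel solution. Replacing the shock distribution by $N$ random draws changes this solution, in expected supremum norm, by at most a constant times $N^{-\gamma}(\ln N)^2$, where

$$\gamma=\min\left\{\frac12,\ \frac{\ln(1/\beta)}{\ln(k+1)}\right\}.$$

Here $\beta$ is the discount factor and $k$ is the number of continuous controls. The bound is uniform over shock distributions, and $\gamma$ does not depend on the dimension of the state. For every $k\ge1$, no estimator achieves a larger exponent on this class, even on its piecewise linear members. The usual rate $N^{-1/2}$ holds when $\beta<1/\sqrt{k+1}$ and can fail when $\beta>1/\sqrt{k+1}$.

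*Keywords:* Bellman equation, threshold effects, Monte Carlo, sample complexity, semialgebraic sets.

*JEL Classification:* C61, C63

## 1 Introduction

Many dynamic economic models contain thresholds: productivity jumps at a critical capital stock, an ecosystem collapses, or a benefit is withdrawn. Kamihigashi (2014) showed that such discontinuities leave the basic theory of deterministic dynamic programming intact. Under order and transversality conditions, the value function is the only solution to the Bellman equation in an order interval, and value iteration from below converges to it. He left stochastic models for later work. Existence and convergence results for stochastic models have since been obtained under various hypotheses by Ma et al. (2022), Rincón-Zapatero (2024), and Peng et al. (2026).

These results concern the exact Bellman operator. In a stochastic model, however, the expectation is usually replaced by an average over simulated or observed shocks. Guarantees for this step typically require Lipschitz continuity or finitely many actions (Rust, 1997; Ng and Jordan, 2000; Shapiro and Cheng, 2021). There is a reason for this. An agent with a continuous control can place the particular shocks in the sample just on the favorable side of a threshold, and she can do so in every period.

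We therefore ask whether a discontinuous model can be solved by simulation, and how many draws are needed. We answer both questions for models described by finitely many polynomial equations and inequalities, under the bounds on returns stated in the abstract.

First, the simulated solution converges uniformly to the value function for every shock distribution. With $k$ continuous controls and discount factor $\beta$, the expected error is $O(N^{-1/2})$ if $\beta^2(k+1)<1$. Otherwise it is at most of order $N^{-\ln(1/\beta)/\ln(k+1)}$, up to a logarithmic factor. We assume no semicontinuity, compactness or concavity, and the shocks need not have a density.

Second, for $k\ge1$ these exponents are optimal for the class, whatever use is made of the sample. With one control, the critical discount factor is about $0.707$. At $\beta=0.95$ the worst-case exponent is about $0.074$. In bounded Lipschitz models with a fixed action set, patience affects only the constant in the error bound. With thresholds it affects the exponent.

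The number $k+1$ has a simple source. With $k$ controls, the agent can keep $k$ possible successor states on thresholds. A new discontinuity of the value function appears where $k+1$ such requirements cease to be compatible. A discontinuity of the $n$-period problem is thus determined by roughly $(k+1)^n$ nodes of the event tree, however many values the shock takes. Sampling error grows like the square root of this number, while discounting contributes $\beta^n$. For the lower bound, we build a model in which the agent stores about $(k+1)^n$ guesses in one number and proves any one of them correct in about $n$ periods.

Our results do not contain those of Kamihigashi (2014), whose state space and technology are arbitrary. Some restriction is unavoidable here, since simulation can otherwise be inconsistent (Subsection 4.3). Our bounds count draws rather than arithmetic operations, and the models used for the lower bound are artificial.

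Several earlier ideas enter the proofs. Bounds on the Vapnik–Chervonenkis dimension of semialgebraic families are standard (Goldberg and Jerrum, 1995), and Koiran (1995) used such bounds to approximate parametric volumes. Nguyen et al. (2026) obtain rates for nonsmooth static sample-average problems. Applied to the whole event tree, the standard bounds grow with its total number of controls. Our main technical step, Lemma A.2, replaces this number by about $(k+1)^n$. It uses the perturbation and critical point methods of real algebraic geometry (Basu et al., 2006).

The lower bound treats a decision problem as an interactive proof, in the tradition of Papadimitriou (1985). It adapts the halving protocol of Pietrzak (2019) and the moment-matching method of Lepski et al. (1999). An exponent of the same form as ours appears in Bubeck and Munos (2010) for a different problem; see Subsection 3.3.

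Section 2 states the main results, Section 3 derives consequences, and Section 4 gives three examples. Section 5 concludes. The main proofs are in the Appendix.

## 2 Main Results

A subset of a Euclidean space is *semialgebraic* if it is a finite Boolean combination of sets defined by polynomial inequalities. A function is semialgebraic if its graph is. We say *piecewise linear* when the polynomials can be taken to be affine. Neither notion implies continuity.

Let $X\subset\mathbb R^d$ be the state space. An action is a pair $a=(j,y)\in J\times\mathbb R^k$, where $J$ is a finite set of integers and $k\ge0$. Let $\Gamma(x)$ be the nonempty set of actions feasible at $x$, and let $D$ be the graph of $\Gamma$. The state evolves according to

$$x_{t+1}=f(x_t,a_t,\xi_{t+1}),\qquad f:D\times\Xi\to X. \tag{2.1}$$

The shocks are i.i.d. with Borel distribution $P$ on a subset $\Xi$ of a Euclidean space. The discount factor is $\beta\in(0,1)$, and the return is $u:D\to[-\infty,\infty)$. We maintain the following assumptions, except in Subsections 4.1 and 4.3.

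**(S1)** The sets $X,D,\Xi$ and the function $f$ are semialgebraic.

**(S2)** We have $u(x,a)=\sum_{i=1}^l U_i(c_i(x,a))$, where each $c_i:D\to\mathbb R$ is semialgebraic and each $U_i:\mathbb R\to[-\infty,\infty)$ is nondecreasing and bounded above.

**(S3)** We have $\inf_{x\in X}\sup_{a\in\Gamma(x)}u(x,a)>-\infty$.

Every bounded semialgebraic return satisfies (S2) and (S3). The functions $U_i$ need not be semialgebraic, and $u$ may be unbounded below.

A *plan* chooses each $a_t\in\Gamma(x_t)$ as a Borel function of $\xi_1,\dots,\xi_t$. The value function is

$$v_P(x_0)=\sup_{\text{plans}}\ E\sum_{t=0}^\infty\beta^tu(x_t,a_t). \tag{2.2}$$

For bounded Borel $v$, define the Bellman operator by

$$(B_Pv)(x)=\sup_{a\in\Gamma(x)}\left\{u(x,a)+\beta\int v(f(x,a,\xi))\,P(d\xi)\right\}. \tag{2.3}$$

A selection from $\Gamma$ is *$\epsilon$-greedy for $P$* if at every state it attains the supremum in (2.3), with $v=v_P$, to within $\epsilon$.

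A *step function* is a real semialgebraic function with finitely many values. Let $V$ be the closure of the step functions on $X$ in the supremum norm $\|\cdot\|$. Its elements are bounded and Borel. Our first result makes the problem well defined.

**Theorem 2.1.** *Under (S1)–(S3), the following hold for every $P$.*

(a) *The operator $B_P$ maps $V$ into itself.*

(b) *The value function $v_P$ belongs to $V$ and is the only bounded Borel fixed point of $B_P$. Moreover, $\|B_P^nv-v_P\|\le\beta^n\|v-v_P\|$ for all $v\in V$.*

(c) *For every $\epsilon>0$ there is a semialgebraic $\epsilon$-greedy policy. Every Borel $\epsilon$-greedy policy earns at least $v_P-\epsilon/(1-\beta)$.*

Now let $P_N$ be the empirical distribution of $N$ independent draws from $P$. The *simulated solution* is $v_{P_N}$. It is the limit of value iteration when the same $N$ draws are used at every state and in every iteration. Define

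$$\Delta_N=\sup_{(x,a)\in D}\left|\int v_P(f(x,a,\xi))\,(P_N-P)(d\xi)\right|. \tag{2.4}$$

Since $B_{P_N}$ is a $\beta$-contraction and $\|B_{P_N}v_P-v_P\|\le\beta\Delta_N$,

$$\|v_{P_N}-v_P\|\le\frac{\beta}{1-\beta}\Delta_N. \tag{2.5}$$

Let

$$\gamma=\min\left\{\frac12,\frac{\ln(1/\beta)}{\ln(k+1)}\right\},\qquad
r(N)=\begin{cases}N^{-1/2}&\text{if }\beta^2(k+1)<1,\\ N^{-\gamma}(\ln N)^2&\text{otherwise,}\end{cases} \tag{2.6}$$

with $\gamma=1/2$ when $k=0$. The next two theorems are our main results.

**Theorem 2.2.** *Under (S1)–(S3), there is a constant $C$, depending on the model and $\beta$ but not on $P$, such that for all $N\ge2$,*

$$E\Delta_N\le Cr(N),\qquad E\|v_{P_N}-v_P\|\le Cr(N). \tag{2.7}$$

*For every $P$, we also have $\|v_{P_N}-v_P\|=O(N^{-\gamma}(\ln N)^2)$ almost surely.*

**Theorem 2.3.** *Let $k\ge1$ and $\epsilon>0$. There is a piecewise linear model with $k$ continuous controls, five state variables, and returns in $[-1,0]$, together with a state $x_0$, such that the following hold for every $\beta\in(0,1)$.*

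(a) *There is a constant $C$ such that, for all large $N$ and every possibly randomized estimator $\hat v$ based on $N$ draws,*

$$\sup_P E|\hat v-v_P(x_0)|\ge C^{-1}N^{-\gamma-\epsilon}. \tag{2.8}$$

(b) *If $\beta^2(k+1)\ge1$, there are a single distribution $P$ and a constant $C$ such that, for all large $N$,*

$$Ev_{P_N}(x_0)-v_P(x_0)\ge C^{-1}N^{-\gamma-\epsilon}. \tag{2.9}$$

The dimensions of the state and the shock, the number of thresholds, and the number of discrete choices enter (2.7) only through $C$.

The estimator in Theorem 2.3(a) may know everything except $P$. One draw suffices to answer a simulator query at any state and action, so (2.8) also applies to every adaptive method that makes $N$ such queries.

## 3 Corollaries

### 3.1 Discrete Choice and Simulated Policies

Taking $k=0$ in Theorem 2.2 gives the following.

**Corollary 3.1.** *Under (S1)–(S3), if the action set is finite, then $\sup_PE\|v_{P_N}-v_P\|=O(N^{-1/2})$ for every $\beta\in(0,1)$.*

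A policy computed from the sample also performs well under the true distribution.

**Corollary 3.2.** *Under (S1)–(S3), every Borel policy that is $\epsilon$-greedy for $P_N$ earns, under $P$ and from every state $x$, at least*

$$v_P(x)-\frac{\epsilon}{1-\beta}-\frac{2\beta\Delta_N}{(1-\beta)^2}.$$

*Proof.* Put $e=\beta\Delta_N/(1-\beta)$. By (2.5), the discounted continuation values in the true and simulated Bellman equations differ by at most $\beta\Delta_N+\beta e=e$. The policy is therefore $(\epsilon+2e)$-greedy for $P$, and Theorem 2.1(c) applies. □

### 3.2 Parameters and Vanishing Noise

**Corollary 3.3.** *Suppose that $\Gamma$, $f$ and the $c_i$ depend, jointly semialgebraically, on a parameter $s$ in a semialgebraic set, and that (S1)–(S3) hold with (S3) uniform in $s$. Then (2.7) holds with the suprema taken over $s$ as well. If $s$ ranges over $[0,1]$, then for every $P$ and $x$ the function $s\mapsto v_P(x;s)$ has one-sided limits everywhere and at most countably many discontinuities.*

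*Proof.* Append $s$ to the state as a constant coordinate. This leaves $k$ unchanged. By Theorem 2.1, $v_P(x;\cdot)$ is a uniform limit of step functions, and a step function on $[0,1]$ is constant on each of finitely many intervals. □

In particular, if the shock enters as $s\xi$, the value has a limit as $s\downarrow0$, whatever the distribution of $\xi$. This limit can differ from the deterministic value. For example, let $x_{t+1}=s\xi_{t+1}$ with $\xi$ atomless, and let $u$ be the indicator of $x=0$.

### 3.3 Comparison with Lipschitz Models and Black-Box Planning

The slow rates of Theorem 2.3 do not arise in the usual Lipschitz setting. We record the standard argument; compare Shapiro and Cheng (2021).

**Proposition 3.1.** *In addition to (S1)–(S3), suppose that $\Gamma$ is constant, $D$ is bounded, $u$ is Lipschitz, and $f$ is Lipschitz in $(x,a)$ uniformly in $\xi$. Then $\sup_PE\|v_{P_N}-v_P\|=O(N^{-1/2})$ for all $k$ and $\beta$.*

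*Proof.* Let $K\ge1$ be a Lipschitz constant for $f$, and choose $\alpha\in(0,1]$ with $\beta K^\alpha<1$. Using the same plan from two states gives

$$|v_P(x)-v_P(x')|\le C\sum_t\beta^t\min\{1,K^t|x-x'|\}\le C'|x-x'|^\alpha.$$

The family of integrands in (2.4) thus has polynomial covering numbers in the supremum norm. The result follows from van der Vaart and Wellner (1996, Theorem 2.14.2) and (2.5). □

Bubeck and Munos (2010) study open-loop planning with $K$ discrete actions and unknown rewards on the tree of action sequences. They obtain the exponent $\min\{1/2,\ln(1/\beta)/\ln K\}$, which reflects the cost of exploring that tree. Here the primitives are known and only $P$ is sampled. Discrete actions then have no effect on the exponent, and the role of $K$ is played by one plus the number of continuous controls.

## 4 Examples

### 4.1 Stochastic Growth with Thresholds and Increasing Returns

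This example combines features of the two growth models in Kamihigashi (2014), and adds shocks and environmental stocks. Its value function is unbounded both above and below.

The state consists of output $x>0$ and a vector $e$ of stocks. The agent invests $y\in(0,x)$ and receives $\ln(x-y)$. Next period's output is

$$x'=\zeta A(y,e)y^\alpha, \tag{4.1}$$

where $\zeta>0$ is one component of $\xi$, and $\alpha\in(0,1/\beta)$ is rational. Productivity $A$ is any semialgebraic function lying between two positive constants. Next period's stocks are any semialgebraic function of $(x,e,y,\xi)$. Assume that $\ln\zeta$ has finite variance.

Put $\kappa=1/(1-\alpha\beta)$ and

$$\tilde u=\ln(1-y/x)+\alpha\beta\kappa\ln(y/x)+\beta\kappa\ln A(y,e). \tag{4.2}$$

Write $\ln(x_t-y_t)=\ln(1-y_t/x_t)+\ln x_t$ and substitute repeatedly from

$$\ln x_{t+1}=\alpha\ln x_t+\alpha\ln(y_t/x_t)+\ln A(y_t,e_t)+\ln\zeta_{t+1}.$$

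For every plan this gives

$$E\sum_t\beta^t\ln(x_t-y_t)=\kappa\ln x_0+\frac{\beta\kappa}{1-\beta}\int\ln\zeta\,dP+E\sum_t\beta^t\tilde u_t. \tag{4.3}$$

The rearrangement is valid because the terms involving $y_t/x_t$ are nonpositive and the others are absolutely summable in expectation.

The model with return $\tilde u$ satisfies (S1) and (S2), and the choice $y=x/2$ verifies (S3). The sample mean of $\ln\zeta$ has expected error $O(N^{-1/2})$. Applying (4.3) to both $P$ and $P_N$, we obtain

$$E\sup_{x,e}|v_{P_N}(x,e)-v_P(x,e)|=O(r(N)),$$

with $k=1$ in (2.6). This is an upper bound, and particular specifications may converge faster.

### 4.2 A Piecewise Linear Model with Slow Convergence

We now define the model of Theorem 2.3. Let $q=k+1\ge2$.

There are arbitrarily large finite sets $\mathcal M$ of positive integers such that

$$m-m'\text{ divides }m\qquad\text{for all distinct }m,m'\in\mathcal M. \tag{4.4}$$

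Indeed, $\{1\}$ has this property. If $\mathcal M$ has it and $Q$ is the product of its elements, then so does $\{Q\}\cup(Q+\mathcal M)$. Fix such a set with $|\mathcal M|>k$, and put

$$Q=\prod_{m\in\mathcal M}m,\qquad\eta=k/|\mathcal M|.$$

The state is $(i,g,w,h,\theta)\in\{0,1,2,3\}\times[0,1)^4$, where $i$ is the phase, and $x_0=0$. The action is $(j,y_1,\dots,y_k)\in\{0,1\}\times[0,1)^k$. The shock is

$$\xi=(\tilde w,\tilde h,\tilde\theta,m_1,\dots,m_k)\in[0,1)^3\times\mathcal M^k.$$

All arithmetic on $g$, $w$ and the $y_i$ is modulo 1. In the following rules, returns are zero and coordinates are unchanged unless stated otherwise.

*Phase 0.* The next state is $(1,y_1,\tilde w,\tilde h,\tilde\theta)$.

*Phase 1.* If $j=0$, the return is $-\theta$ and the next phase is 3. If $j=1$, then $y_1$ must lie in the same half, $[0,1/2)$ or $[1/2,1)$, as $w$. In this case $y_1$ replaces $w$ and the next phase is 2.

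*Phase 2.* Let $s=\max\{\lfloor(q+1)h\rfloor-1,0\}$, and let $h'$ be the fractional part of $(q+1)h$. If $h'=0$, the next phase is 3, and the return is $-1$ unless $w=Q^sg$. If $h'\ne0$, put $y_0=Q^sg$, $y_q=w$ and $m_q=1$, and replace $(g,w,h)$ by

$$\left(\sum_{i=1}^qm_iy_{i-1},\ \sum_{i=1}^qm_iy_i,\ h'\right). \tag{4.5}$$

*Phase 3.* The state is absorbing.

All variables are bounded and all multipliers range over finite sets, so the model is piecewise linear.

To interpret it, let the integer $n\ge1$ have base-$q$ digits $s_1,\dots,s_\ell$, least significant first, with $s_\ell\ne0$. Write $\ell(n)=\ell$, and encode $n$ as

$$h(n)=\sum_{i=1}^{\ell}(s_i+1)(q+1)^{-i}.$$

The agent first chooses $g$. Nature then names an integer $n$ and a half of $[0,1)$. The agent must either pay $\theta$ or claim that $Q^ng$ equals some $w$ in that half. Each period of phase 2 replaces her claim by a claim about an integer with one digit fewer. A false claim remains false with probability at least $1-\eta$.

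For $k=1$, rule (4.5) is Pietrzak's (2019) protocol on the circle group. Elements of small order can defeat that protocol, and (4.4) deals with them. Hoffmann et al. (2022) use a highly divisible base for the same purpose.

### 4.3 Nonconvergence with Infinitely Many Thresholds

Suppose that the agent chooses $y\in\mathbb R$ in period 0, receives 1 in period 1 if $\cos(y\xi)<0$, and receives nothing otherwise. Let $\xi$ be uniform on $[0,1]$. The value is $2\beta/3$, attained at $y=3\pi/2$.

Almost surely, the sampled shocks are linearly independent over $\mathbb Q$. By Kronecker's theorem, some $y$ makes all the sampled cosines negative. The simulated value is thus $\beta$ for every $N$, although exact value iteration ends after two steps.

## 5 Concluding Remarks

Under (S1)–(S3), simulation solves the Bellman equation uniformly over states and shock distributions, with no continuity assumption. For $k\ge1$, the best exponent valid for the whole class is $\min\{1/2,\ln(1/\beta)/\ln(k+1)\}$, and the plain sample average attains it up to a logarithmic factor.

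We have not determined the correct logarithmic factor. In particular, we do not know whether the rate $N^{-1/2}$ holds at $\beta=1/\sqrt{k+1}$. The model in Theorem 2.3 depends on $\epsilon$, has large coefficients, and relies on exact equality tests. It remains to be seen which economic restrictions, short of Lipschitz continuity, rule out its behavior.

## Appendix A Proofs

Throughout, $q=k+1$. The letter $C$ denotes constants that may change from line to line.

We use the standard facts on projection, selection, cell decomposition and fiber dimension of semialgebraic sets (van den Dries, 1998), together with the following.

**(F1)** Every closed semialgebraic set is the zero set of a nonnegative semialgebraic $C^1$ function on the ambient space (van den Dries and Miller, 1996).

**(F2)** The critical values of a semialgebraic $C^1$ map into $\mathbb R^b$ form a set of dimension less than $b$. This follows from Sard's theorem after partitioning the critical set into smooth cells on which the map is smooth.

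**(F3)** Fix $p$ and a degree bound. Suppose that $Z\subset\mathbb R^p$ is defined by an existential formula with at most $b\ge2$ quantified variables and at most $b$ polynomials within the degree bound. Then $Z$ has a quantifier-free description by at most $b^{Cb}$ polynomials of degree at most $b^{Cb}$, where $C$ does not depend on the coefficients (Basu et al., 2006, Theorem 14.16).

**(F4)** If $\Pi$ is a nonzero polynomial on $\mathbb R^p$, then $\{\Pi\ne0\}$ has at most $C(1+\deg\Pi)^p$ connected components, where $C$ depends only on $p$ (Warren, 1968).

The *pseudo-dimension* of a family $\mathcal G$ of functions on $\Xi$ is the largest $b$ for which there are points $\xi^i$ and numbers $t_i$, $i\le b$, such that $(1\{g(\xi^i)>t_i\})_{i\le b}$ takes all $2^b$ values as $g$ ranges over $\mathcal G$. It is finite for every semialgebraic family (Goldberg and Jerrum, 1995). The next lemma follows from van der Vaart and Wellner (1996, Theorems 2.6.7 and 2.14.1).

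**Lemma A.1.** *Let $\mathcal G$ be a semialgebraic family of functions bounded by $M$ in absolute value, with pseudo-dimension at most $b\ge1$. For a universal constant $C_0$ and every $P$,*

$$E\sup_{g\in\mathcal G}\left|\int g\,d(P_N-P)\right|\le C_0M\sqrt{b/N}.$$

### A.1 Proof of Theorem 2.1

By (S2) and (S3), there is $M_0$ with $|\sup_au(x,a)|\le M_0$ for all $x$. Take any $M\ge(M_0+1)/(1-\beta)$, and put

$$u^M=\max\{u,\,-M_0-2M-1\}.$$

If $\|v\|\le M$, an action at which the truncation binds falls short of the supremum in (2.3) by at least 1, even with return $u^M$. Thus replacing $u$ by $u^M$ leaves $B_Pv$ unchanged.

Each $U_i$ can be truncated from below without changing $u^M$. A bounded monotone function varies by at most $\delta/l$ on each member of a partition of $\mathbb R$ into $O(1/\delta)$ intervals. Hence, for $\delta\in(0,1]$, there are a partition of $\mathbb R^l$ into at most $(C/\delta)^l$ products of intervals, called *boxes*, and a step function $u_\delta$ such that

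$$|u_\delta-u^M|\le\delta,\qquad u_\delta(x,a)\text{ depends only on the box containing }c(x,a), \tag{A.1}$$

where $c=(c_1,\dots,c_l)$.

Let $v$ be a step function with $\|v\|\le M$. By Lemma A.1, some finitely supported distribution approximates $\int v(f(x,a,\xi))\,P(d\xi)$ to within $\delta$ on all of $D$. Therefore

$$u^M(x,a)+\beta\int v(f(x,a,\xi))\,P(d\xi) \tag{A.2}$$

is a uniform limit of step functions on $D$. By approximation, the same holds for every $v\in V$ with $\|v\|\le M$. The maximum of a step function over $\Gamma(x)$ is a step function of $x$. Since $M$ can be arbitrarily large, (a) follows.

We have $\|B_Pv-B_Pw\|\le\beta\|v-w\|$ for all bounded Borel $v,w$. So $B_P$ has a fixed point $v\in V$, with $\|v\|\le M_0/(1-\beta)$, and no other bounded Borel fixed point. Its iterates on $V$ converge at the stated rate.

For $\epsilon<1$, approximate (A.2) to within $\epsilon/2$ by a step function, and select a maximizer semialgebraically. The truncation does not bind at the selected actions, so this policy attains the supremum in $B_Pv$ to within $\epsilon$.

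Iterating the Bellman inequality shows that no plan earns more than $v$. Iterating it in the other direction shows that any Borel policy attaining the supremum to within $\epsilon$ earns at least $v-\epsilon/(1-\beta)$. The limits are justified because $v$ is bounded and $u$ is bounded above. Thus $v=v_P$, proving (b) and (c). □

The same approximations show that both sides of (2.5) are uniform limits of semialgebraic functions of the sample. They are therefore measurable.

### A.2 Proof of Theorem 2.2

We first prove a counting lemma for trees. We then use it to approximate $v_P$ by functions of controlled complexity, and sum the sampling errors of successive approximations.

Let $p\ge1$, let $S\subset\mathbb R^p\times\mathbb R^k\times\mathbb R^e$ be semialgebraic, and let $F:S\to\mathbb R^p$ be semialgebraic. Let $\mathcal T$ be a finite rooted tree, and write $\nu^-$ for the parent of the node $\nu$. A *labeling* assigns a vector $\lambda_\nu\in\mathbb R^e$ to each node. It is *feasible at* $z\in\mathbb R^p$ if there are $y_\nu\in\mathbb R^k$ and $z_\nu\in\mathbb R^p$ such that

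$$(z_{\nu^-},y_\nu,\lambda_\nu)\in S,\qquad z_\nu=F(z_{\nu^-},y_\nu,\lambda_\nu)\qquad\text{for all }\nu\in\mathcal T. \tag{A.3}$$

At the root, $z_{\nu^-}$ means $z$.

**Lemma A.2.** *Suppose that $\mathcal T$ has at most $n$ levels and that each node has at most $L$ children. Let $\Lambda\subset\mathbb R^e$ have at most $L$ elements, and let $\Phi(z)$ be the set of labelings with values in $\Lambda$ that are feasible at $z$. Then $\Phi$ takes at most $(sL)^{Cs}$ values, where $s=2pnq^n$ and $C$ depends only on $S$ and $F$.*

*Proof. Step 1: Smooth constraints.* Partition $S$ into $C^1$ cells $S_1,\dots,S_I$ on each of which $F$ is $C^1$. Up to a permutation of coordinates, $S_i$ is the graph of a $C^1$ map over an open set in a coordinate subspace. Let $O_i$ be the cylinder over that set. Then $S_i$ is closed in $O_i$, and $F|_{S_i}$ has a semialgebraic $C^1$ extension $\tilde F_i$ to $O_i$.

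By (F1), choose $\varphi_i,\psi_i\ge0$ vanishing exactly on the closure of $S_i$ and on the complement of $O_i$, respectively. Fix a semialgebraic $C^1$ function $\chi$ equal to 0 on $(-\infty,1/2]$ and to 1 on $[1,\infty)$. For $R\ge1$, define functions of $(z,y,\lambda)$ by

$$g_i=\varphi_i+(1-R\psi_i)_+^2+(|y|^2-R)_+^2,\qquad F_i=\chi(R\psi_i)\tilde F_i,$$

with $F_i=0$ outside $O_i$. These functions are $C^1$ everywhere, and they have three further properties.

- Every zero of $g_i$ lies in $S_i$, and $F_i=F$ there.
- Every point of $S_i$ is a zero of $g_i$ for all large $R$.
- The graphs of $g_i$, $F_i$ and their first derivatives are described by polynomials whose number and degrees are bounded independently of $R$.

The last property holds because the functions are jointly semialgebraic in their arguments and $R$.

A *marking* $\sigma$ assigns to each node a label $\lambda_\nu\in\Lambda$ and a cell index $i_\nu$. Given $\sigma$, $z$ and $y=(y_\nu)$, define recursively

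$$z_\nu=F_{i_\nu}(z_{\nu^-},y_\nu,\lambda_\nu),\qquad G_\nu(z,y)=g_{i_\nu}(z_{\nu^-},y_\nu,\lambda_\nu).$$

For $\varepsilon\in\mathbb R^{\mathcal T}$, put

$$H_\sigma(z,\varepsilon)=\min_y\max_{\nu}\,\{G_\nu(z,y)-\varepsilon_\nu\}. \tag{A.4}$$

Since $G_\nu\ge(|y_\nu|^2-R)_+^2$, the minimum is attained and $H_\sigma$ is continuous.

*Step 2: Reduction to a degree bound.* Choose one point $z^b$ for each of the finitely many values of $\Phi$. Fix $R$ so large that, at each $z^b$, a labeling is feasible exactly when $H_\sigma(z^b,0)=0$ for some marking $\sigma$ with those labels.

Take $t>0$ smaller than all positive numbers among the $H_\sigma(z^b,0)$. At $\varepsilon=(t,\dots,t)$, every $H_\sigma(z^b,\varepsilon)$ is nonzero, and it is negative exactly when $H_\sigma(z^b,0)=0$. The sign vectors $(\operatorname{sign}H_\sigma(z^b,\varepsilon))_\sigma$ are therefore different for different $b$. By continuity, they are unchanged when $\varepsilon$ varies in some nonempty open set $\mathcal E$ and each $z^b$ varies in some neighborhood.

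It suffices to find $\varepsilon\in\mathcal E$ and a nonzero polynomial $\Pi$ of degree at most $(sL)^{Cs}$ such that

$$H_\sigma(z,\varepsilon)=0\text{ for some }\sigma\quad\Longrightarrow\quad\Pi(z)=0. \tag{A.5}$$

Indeed, we can then move each $z^b$ slightly into $\{\Pi\ne0\}$. The resulting points lie in different components of this set, and (F4) gives the lemma.

*Step 3: Choice of $\varepsilon$.* Fix a marking. Let $\mathcal T_\nu$ consist of $\nu$ and its descendants. Once the input $z_{\nu^-}$ is fixed, the $G_\mu$ with $\mu\in\mathcal T_\nu$ are functions of the controls in $\mathcal T_\nu$.

Call $\nu$ *critical* at $(z_{\nu^-},\varepsilon)$ if, for some value of these controls and some nonempty $A\subset\mathcal T_\nu$, we have $G_\mu=\varepsilon_\mu$ for all $\mu\in A$, and the gradients of these $G_\mu$ with respect to the controls in $\mathcal T_\nu$ are linearly dependent. When $k=0$, the gradients are zero vectors.

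Criticality is a semialgebraic condition, and it involves only the coordinates of $\varepsilon$ in $\mathcal T_\nu$. By (F2), for each fixed input it holds on a set of $\varepsilon$ of codimension at least one.

Consider $b$ distinct nodes on one level, having $a$ proper ancestors in total. Their inputs are determined by $z$ and the controls of these ancestors, that is, by $p+ka$ real variables. Their subtrees are disjoint. For each value of the $p+ka$ variables, the set of $\varepsilon$ making all $b$ nodes critical therefore has codimension at least $b$. If $b>p+ka$, the union of these sets over all values of the variables still has positive codimension.

Similarly, the set of $(z,\varepsilon)$ at which the root is critical has positive codimension. Its section at $\varepsilon$ thus has dimension less than $p$, except for $\varepsilon$ in a set of positive codimension.

There are finitely many markings and sets of nodes. We can therefore fix $\varepsilon\in\mathcal E$ such that the following hold for every marking.

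(i) For all $z$ and $y$, if $b$ nodes on one level are critical and have $a$ proper ancestors in total, then $b\le p+ka$.

(ii) The set of $z$ at which the root is critical has empty interior.

*Step 4: A small subtree accounts for each zero.* Suppose that $H_\sigma(z,\varepsilon)=0$, and let $y$ attain the minimum in (A.4). The first-order condition for minimizing a maximum of $C^1$ functions gives weights $\alpha_\nu$ with

$$\alpha_\nu\ge0,\quad\sum_\nu\alpha_\nu=1,\quad\alpha_\nu(G_\nu-\varepsilon_\nu)=0,\quad\sum_\nu\alpha_\nu\nabla_yG_\nu=0. \tag{A.6}$$

Let $\tau$ consist of the nodes of positive weight and their ancestors. Take $\nu\in\tau$. The controls in $\mathcal T_\nu$ enter only those $G_\mu$ with $\mu\in\mathcal T_\nu$, and some such $\mu$ has positive weight. The corresponding components of the last equation in (A.6) show that $\nu$ is critical.

Let $t_i$ be the number of nodes of $\tau$ on the first $i$ levels. By (i),

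$$t_1=1,\qquad t_{i+1}-t_i\le p+kt_i.$$

Hence $|\tau|\le p(1+q+\dots+q^{n-1})\le s$.

*Step 5: Counting.* Let $\tau$ be a marked subtree that contains the root and has at most $s$ nodes. Let $Z_\tau$ be the set of $z$ for which (A.6) can be solved with controls and weights on $\tau$. This set depends on the marking only through its restriction to $\tau$. By (ii), it has empty interior.

We describe $Z_\tau$ by a short existential formula. At each node of $\tau$, introduce unknowns for $y_\nu$, $z_\nu$, $\alpha_\nu$, the value of $g_{i_\nu}$, the first derivatives of $g_{i_\nu}$ and $F_{i_\nu}$, and a row vector $\pi_\nu\in\mathbb R^p$. By the chain rule, the last equation in (A.6) is equivalent to

$$\pi_\nu=\sum_{\mu\in\tau:\ \mu^-=\nu}\big(\alpha_\mu\,\partial_zg_{i_\mu}+\pi_\mu\,\partial_zF_{i_\mu}\big),\qquad
\alpha_\nu\,\partial_yg_{i_\nu}+\pi_\nu\,\partial_yF_{i_\nu}=0$$

for all $\nu\in\tau$, each derivative being evaluated at its own node. These equations are quadratic in the unknowns. By Step 1, the whole formula has at most $Cs$ variables and $Cs$ polynomials of bounded degree.

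Apply (F3), and multiply the nonzero polynomials in the resulting description. Where the product does not vanish, membership in $Z_\tau$ is locally constant. Since $Z_\tau$ has empty interior, the product vanishes on $Z_\tau$. Its degree is at most $s^{Cs}$.

Finally, list the nodes of a marked subtree with parents before children. Each node is specified by its parent's place in the list, its position among that parent's children, its label, and its cell. There are thus at most $s(sL^2I)^s$ marked subtrees to consider. The product of their polynomials has degree at most $(sL)^{Cs}$, and it satisfies (A.5) by Step 4. □

From now on, we write $z=(x,a)$ for a point of $D$, and we fix $M=(M_0+1)/(1-\beta)$.

**Lemma A.3.** *For every $P$ and $n\ge1$ there is a step function $w_n$ with $\|w_n-v_P\|\le C\beta^n$ such that, for all $N\ge1$ and $\xi^1,\dots,\xi^N\in\Xi$,*

$$\ln\#\big\{(w_n(f(z,\xi^i)))_{i\le N}:z\in D\big\}\le Cnq^n(n+\ln N). \tag{A.7}$$

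*The constant does not depend on $P$, $n$ or $N$.*

*Proof.* Put $\delta=\beta^n$. Let $Q_0,\dots,Q_{n-1}$ be empirical distributions of $m$ points each, to be chosen below. Define $h_0=0$ and

$$h_{i+1}(x)=\max_{a\in\Gamma(x)}\left\{u_\delta(x,a)+\beta\int h_i(f(x,a,\xi))\,Q_i(d\xi)\right\}. \tag{A.8}$$

These are step functions bounded by $M$.

We apply Lemma A.2 with $p=d+k+1$. A label consists of a shock $\xi$, a discrete choice $j$, and a box, the box being encoded by the endpoints and types of its intervals. Put

$$F(z,y,\lambda)=(f(z,\xi),j,y).$$

Let $S$ be the set on which $z\in D$, $\xi\in\Xi$, $F(z,y,\lambda)\in D$, and $c(F(z,y,\lambda))$ lies in the box. Both $S$ and $F$ are semialgebraic, and they do not depend on $n$, $m$ or $P$.

Take the complete $m$-ary tree with $i\le n$ levels. Give the root the shock $\xi$. For $t\ge1$, give each group of siblings at distance $t$ from the root the points of $Q_{i-t}$. Expanding (A.8) shows that $h_i(f(z,\xi))$ is the maximum of

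$$\sum_\nu(\beta/m)^{\operatorname{dist}(\nu,\text{root})}\times(\text{the value of }u_\delta\text{ on the box at }\nu)$$

over the labelings feasible at $z$ that have these shocks and use the boxes in (A.1). Thus $\Phi(z)$ determines $h_i(f(z,\xi))$.

For $N$ possible root shocks, we may take $L=(N+nm)|J|(C/\delta)^l$. Lemma A.2 then bounds the logarithm of the number of value vectors by

$$Cnq^n(n+\ln m+\ln N). \tag{A.9}$$

If $b\ge1$ is the pseudo-dimension of $\{h_i(f(z,\cdot)):z\in D\}$, then $b\ln2$ is at most (A.9) with $N=b$. It follows that

$$b\le Cnq^n(n+\ln m).$$

This bound holds however the earlier distributions were chosen. Take $m=\lceil\exp(C_1n)\rceil$, with $C_1$ so large that $C_0M\sqrt{b/m}\le\delta$ for all $n\ge1$. By Lemma A.1, we can choose $Q_0,Q_1,\dots$ successively so that

$$\sup_{z\in D}\left|\int h_i(f(z,\xi))\,(Q_i-P)(d\xi)\right|\le\delta.$$

Then $\|h_{i+1}-B_Ph_i\|\le2\delta$, and so

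$$\|h_n-v_P\|\le\beta^nM+\frac{2\delta}{1-\beta}.$$

Set $w_n=h_n$. Since $\ln m\le Cn$, (A.9) gives (A.7). □

We now prove the theorem. Put $w_0=0$ and $d_n=w_n-w_{n-1}$. Then $v_P=\sum_{n\ge1}d_n$ uniformly, and $\|d_n\|\le C\beta^n$.

The number of value vectors for $d_n$ is at most the product of those for $w_n$ and $w_{n-1}$. By (A.7), the family $\{d_n(f(z,\cdot)):z\in D\}$ has pseudo-dimension at most $Cn^2q^n$. Applying to each $d_n$ either Lemma A.1 or the trivial bound $2\|d_n\|$, we obtain

$$E\Delta_N\le C\sum_{n\ge1}\beta^n\min\left\{1,\frac{nq^{n/2}}{\sqrt N}\right\}. \tag{A.10}$$

If $\beta\sqrt q<1$, the right side is at most $CN^{-1/2}$.

Otherwise $q\ge2$. Split the sum at $n_0=\lceil\ln N/\ln q\rceil$. It is at most

$$Cn_0^2(\beta\sqrt q)^{n_0}N^{-1/2}+C\beta^{n_0}\le Cn_0^2\beta^{n_0}\le CN^{-\gamma}(\ln N)^2.$$

Together with (2.5), this proves (2.7).

Changing one draw changes $\Delta_N$ by at most $2M/N$. By the bounded differences inequality (McDiarmid, 1989),

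$$\Pr\left\{\Delta_N>E\Delta_N+2M\sqrt{(\ln N)/N}\right\}\le N^{-2}.$$

The almost sure bound follows from the Borel–Cantelli lemma. □

### A.3 Proof of Theorem 2.3

Use the model of Subsection 4.2, with $\mathcal M$ so large that $-\ln(1-\eta)/\ln q<\epsilon/2$. This choice does not depend on $\beta$. Put

$$\rho=\beta(1-\eta),\qquad\gamma'=\frac{\ln(1/\rho)}{\ln q}.$$

Call a state $(2,g,w,h(n),\theta)$ *true* if $w=Q^ng$ modulo 1, and *false* otherwise.

**Lemma A.4.** *Suppose that $\ell(n)\ge2$. From a true state, some action leads to a true state for every shock. From a false state, if $(m_1,\dots,m_k)$ is uniform on $\mathcal M^k$, every action leads to a false state with probability at least $1-\eta$.*

*Proof.* We have $n=qn'+s$ with $n'\ge1$, and $h'=h(n')$. In $\mathbb R/\mathbb Z$, put $e_i=y_i-Q^{n'}y_{i-1}$ for $i=1,\dots,q$. The errors in the current and next claims are

$$e=w-Q^ng=\sum_{i=1}^qQ^{(q-i)n'}e_i,\qquad e'=e_q+\sum_{i=1}^km_ie_i. \tag{A.11}$$

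At a true state, the choice $y_i=Q^{in'}y_0$ makes every $e_i$ zero. This proves the first assertion.

Suppose that $e\ne0$. If $me_i=m'e_i$ for distinct $m,m'\in\mathcal M$, then (4.4) gives $me_i=0$, and hence $Qe_i=0$. Thus the map $m\mapsto me_i$ takes each nonzero value at most once, and it is injective if $Qe_i\ne0$.

If $Qe_i\ne0$ for some $i\le k$, condition on the other multipliers. At most one value of $m_i$ makes $e'=0$, so $\Pr\{e'=0\}\le1/|\mathcal M|$.

Otherwise (A.11) gives $e_q=e\ne0$. Then $e'=0$ requires $m_ie_i\ne0$ for some $i\le k$. For each $i$, conditioning on the other multipliers shows that $\Pr\{e'=0,\ m_ie_i\ne0\}\le1/|\mathcal M|$. Summing over $i$ gives $\Pr\{e'=0\}\le\eta$. □

Let $\mu$ be a distribution of pairs $(n,b)$ with $n\ge1$ and $b\in\{0,1\}$. Let $P_\mu$ be the distribution of

$$\xi=(b/2,\ h(n),\ \rho^{\ell(n)},\ m_1,\dots,m_k),$$

where the multipliers are uniform on $\mathcal M^k$ and independent of $(n,b)$.

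**Lemma A.5.** *We have*

$$v_{P_\mu}(x_0)=-\beta\sum_{n\ge1}\rho^{\ell(n)}\min\{\mu(n,0),\mu(n,1)\}. \tag{A.12}$$

*If the multipliers have any other conditional distribution given $(n,b)$, the value is at least the right side of (A.12).*

*Proof.* All values are nonpositive. By Lemma A.4 and induction on $\ell(n)$, a true state has value 0, and a false state has value at most $-\rho^{\ell(n)-1}$.

Consider phase 1 after the draw $(n,b)$. If $Q^ng$ lies in $[b/2,(b+1)/2)$, the agent can enter a true state, and the value is 0. Otherwise $j=1$ yields at most $-\beta\rho^{\ell(n)-1}\le-\rho^{\ell(n)}$, while $j=0$ yields $-\rho^{\ell(n)}$. The value is then $-\rho^{\ell(n)}$.

For each $n$, the number $Q^ng$ lies in only one half. This gives "$\le$" in (A.12).

Conversely, let $g$ have a finite base-$Q$ expansion. Setting its $(n+1)$st digit to $0$ or $Q-1$ puts $Q^ng$ in the lower or upper half, respectively. The agent can therefore match the more likely value of $b$ for any finite set of integers $n$. Letting this set grow gives "$\ge$". This direction uses only true states and the action $j=0$, so it holds for any distribution of the multipliers. □

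Suppose first that $\beta^2q<1$, so that $\gamma=1/2$. Take $n=1$ with probability one, and let $b$ be Bernoulli with parameter $t\in[1/4,1/2]$. The value is $-\beta\rho t$. The minimax error in estimating $t$ is of order $N^{-1/2}$, which proves (a) in this case.

For the rest of the proof, assume that $\beta^2q\ge1$. Then $\gamma'<\gamma+\epsilon/2$. Let $I_\ell=\{n:\ell(n)=\ell\}$ and $W_\ell=|I_\ell|=kq^{\ell-1}$. Note that

$$\rho^\ell\ge C^{-1}W_\ell^{-\gamma'}. \tag{A.13}$$

*Proof of (a).* Choose an even integer $H\ge2$ with $\gamma'H/(H-1)\le\gamma+\epsilon$. For $\iota\in\{0,1\}$, let $\pi_\iota$ assign probability $2^{1-H}\binom Hj$ to $j/H$ for each $j\in\{0,\dots,H\}$ with $j\equiv\iota\pmod2$.

The $H$th finite difference of a polynomial of degree less than $H$ is zero. So $\pi_0$ and $\pi_1$ give the same integral to every such polynomial. On the other hand, the numbers

$$a_\iota=\int\min\{t,1-t\}\,\pi_\iota(dt)$$

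are different. Indeed, the sequence $\min\{j,H-j\}$ has exactly one nonzero second difference, so its $H$th difference is $\pm2\binom{H-2}{H/2-1}$. Put $\kappa=|a_0-a_1|>0$.

Given $N$, take the least $\ell$ for which $W=W_\ell$ satisfies $W^{H-1}\ge4N^H$. Then $W\le CN^{H/(H-1)}$. Under prior $\iota$, draw $t_n$, $n\in I_\ell$, independently from $\pi_\iota$. Let $\mu$ make $n$ uniform on $I_\ell$, and make $b$ Bernoulli with parameter $t_n$ given $n$. By (A.12),

$$-\frac{v_{P_\mu}(x_0)}{\beta\rho^\ell}=\frac1W\sum_{n\in I_\ell}\min\{t_n,1-t_n\}.$$

For large $N$, Chebyshev's inequality shows that this number is within $\kappa/4$ of $a_\iota$ with prior probability at least $7/8$.

The sampled integers and multipliers have the same distribution under both priors. The probability that some integer is sampled $H$ or more times is at most $N^HW^{1-H}\le1/4$. When this does not occur, the likelihood of the sampled bits is a product of polynomials of degree less than $H$ in the separate $t_n$. Its integral is the same under both priors. The two marginal distributions of the sample are therefore within $1/4$ in total variation.

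Given an estimator $\hat v$, guess the index $\iota$ for which $a_\iota$ is closer to $-\hat v/(\beta\rho^\ell)$. The two error probabilities sum to at least $3/4$, so one of them is at least $3/8$. Under the corresponding prior, with probability at least $1/4$,

$$|\hat v-v_{P_\mu}(x_0)|\ge\beta\rho^\ell\kappa/4.$$

Hence, by (A.13),

$$\sup_PE|\hat v-v_P(x_0)|\ge\frac{\beta\kappa\rho^\ell}{16}\ge C^{-1}N^{-\gamma'H/(H-1)}\ge C^{-1}N^{-\gamma-\epsilon}.$$

*Proof of (b).* Let $\mu$ select a level $\ell\ge1$ with probability $1/(\ell(\ell+1))$, then a uniform $n\in I_\ell$, and an independent fair bit $b$. Let $P=P_\mu$, and let $\mu_N$ be the empirical distribution of $(n,b)$.

Apply (A.12) to $P$ and the second part of Lemma A.5 to $P_N$. Since $\min\{t,t'\}=(t+t'-|t-t'|)/2$ and $E\mu_N=\mu$,

$$Ev_{P_N}(x_0)-v_P(x_0)\ge\frac\beta2\sum_n\rho^{\ell(n)}E|\mu_N(n,0)-\mu_N(n,1)|. \tag{A.14}$$

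Take the least $\ell$ with $W_\ell\ge N$. Each $n\in I_\ell$ has probability $t=1/(\ell(\ell+1)W_\ell)\le1/(2N)$. It is sampled exactly once with probability $Nt(1-t)^{N-1}\ge Nt/2$, and in that event the absolute difference in (A.14) is $1/N$. The right side of (A.14) is therefore at least

$$\frac{\beta\rho^\ell}{4\ell(\ell+1)}\ge C^{-1}\frac{N^{-\gamma'}}{(\ln N)^2}.$$

Since $\gamma'<\gamma+\epsilon/2$, (2.9) follows. □
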